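# Provably Robust Alignment without a Noise Model: Learning from Instance-Dependent Preference Flips in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are aligned on comparisons supplied by imperfect annotators. Robust DPO corrects their mistakes when every label is flipped at one known rate. In practice the rate is unknown and changes with the prompt, the responses and the annotator. DPO and its corrected variants can then rank responses wrongly even with unlimited data, and the analogous classification problem is computationally hard.

We show that alignment under such noise is nevertheless possible in polynomial time. Let the reward be linear in $d$ features with parameter norm at most $B$, and let the flip rates be arbitrary, subject to a bound $\epsilon<1/2$. From offline data with polynomially many independent pairs per prompt, each labeled once, we learn a linear reward with ranking error $\delta$ in time $\mathrm{poly}(d,\log B,1/\delta,1/(1-2\epsilon))$, for every feature distribution. In particular, linear rankings can be efficiently learned to Bayes-optimal error under Massart noise from random pairs, with no distributional assumption. We also determine the complexity when prompts carry few comparisons. For fixed $B$ and $\epsilon$, one pair per prompt suffices in time $d\cdot\exp(O(\log^2(1/\delta)))$. Statistical query algorithms need complexity $\exp(\Omega(\log^2(1/\delta)))$ even with $1/\delta$ pairs per prompt.

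## 1 Introduction

Reinforcement learning from human feedback (Christiano et al., 2017; Ouyang et al., 2022) and direct preference optimization (DPO; Rafailov et al., 2023) start from the same data. A supervised fine-tuned (SFT) policy produces two responses to a prompt, and an annotator says which is better. Both methods interpret the answer through the Bradley–Terry–Luce (BTL) model, so systematic annotation errors pass into the trained policy.

Ray Chowdhury, Kini and Natarajan (2024) showed how to remove one kind of error. If all labels are flipped with the same known probability, their robust DPO (rDPO) loss is unbiased for the clean loss, and its minimizer is consistent for log-linear policies. But annotators are less reliable on some comparisons than on others, and the learner rarely knows which. One would like a guarantee that holds however the flip rate varies.

Classification suggests that this is too much to ask. An arbitrary flip rate bounded by $\epsilon<1/2$ is called Massart noise. Under this noise, learning a halfspace to optimal error over an arbitrary distribution is hard (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022; Diakonikolas et al., 2022a). Predicting a preference from a linear reward is a halfspace problem on feature differences, so it appears to inherit the hardness.

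Preference data have additional structure, however: the two responses are independent draws from the same distribution. We show that this is enough to remove the hardness, provided each prompt has sufficiently many pairs. Our contributions are as follows.

**A polynomial-time algorithm for arbitrary flip rates.** We learn a linear reward with arbitrarily small ranking error (Theorem 4.1). The algorithm needs no model of the flips, no knowledge of the link function, and no coverage, margin or anti-concentration condition. Its cost is polynomial in the logarithm of the reward range. Best-of-$n$ sampling from the learned reward competes with every policy of bounded density ratio (Theorem 4.5).

**Bayes-optimal ranking under Massart noise.** With a single prompt, our setting is passive learning of a linear ranking from random pairs. We obtain error $\mathrm{OPT}+\delta$ in polynomial time for every item distribution (Corollary 5.1). To our knowledge, this is the first distribution-free result of this kind.

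**Matching bounds for few comparisons per prompt.** With one pair per prompt, we give a distribution-free quasi-polynomial algorithm (Theorem 4.6). A statistical query lower bound matches its dependence on the accuracy, up to a constant in the exponent (Theorem 4.7).

### 1.1 Related Work

Subsequent work on robust alignment allows adversarial corruption, with an error term that does not vanish as the sample grows (Mandal et al., 2024; Zhou et al., 2025). Xu et al. (2025) study instance-dependent flips. They fit a logistic model of the flip rate, and their consistency result requires that model to be correct.

For Massart halfspaces over arbitrary distributions, efficient algorithms attain error $\epsilon+\delta$, which can be far above the optimum (Diakonikolas et al., 2019; Diakonikolas and Zarifis, 2024). The extensions to generalized linear models likewise compete with the error under maximal noise (Chen et al., 2020; Chandrasekaran et al., 2024). Optimal error is attainable under structured distributions (Awasthi et al., 2015; Diakonikolas et al., 2020; 2022b). The passive ranking results of Fotakis et al. (2022) and Ge et al. (2024) also need Gaussian or otherwise well-behaved features when the noise is instance-dependent.

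The closest distribution-free result is that of Hopkins et al. (2020). Their active learner chooses comparisons within a sample, sorts the sample approximately, and passes reliable comparisons to a linear program. It uses very few labels, and the exponent of its running time grows as $\epsilon\to1/2$. We follow their plan of sorting and then solving a linear program. Our learner cannot choose comparisons, and each sampled response occurs in just one of them, so sorting has to work through the features.

We use several established ideas. Updating near the current decision boundary comes from localization methods (Awasthi et al., 2015; Chen et al., 2020). Our outlier removal follows Blum et al. (1998) and Dunagan and Vempala (2004). Ordering by wins and improving an order by local moves are standard for tournaments (Coppersmith et al., 2006; Kenyon-Mathieu and Schudy, 2007). Theorem 4.6 uses multicalibration (Hébert-Johnson et al., 2018). Theorem 4.7 adapts the idea of hiding a rare class by moment matching (Diakonikolas et al., 2022b), together with the orthogonality argument of Blum et al. (1994).

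## 2 Background and Problem Setup

A prompt is drawn as $s\sim\rho$, and responses are drawn from $\pi_{\rm sft}(\cdot|s)$. The latent reward is
$$r^*(s,a)=\theta^*\cdot\phi(s,a),\qquad \phi(s,a)\in\mathbb R^d,\quad \|\phi(s,a)\|\le1,\quad\|\theta^*\|\le B,$$
where $B\ge1$. Write $\Delta(s,a,a')=r^*(s,a)-r^*(s,a')$.

**Preference Data.** The dataset contains $M$ independent prompts. For each one, $2K$ responses are drawn independently and grouped into $K$ disjoint pairs. Each pair $(a,a')$ receives one label $y\in\{\pm1\}$, with $y=1$ meaning that $a$ is preferred. Labels are independent given the prompts and responses.

The learner sees only feature vectors and labels. A prompt may therefore have hidden attributes, such as the annotator assigned to it.

**Preference Noise.** Let $f(s,a,a')=\mathbb E[y\mid s,a,a']$. If a BTL label is flipped with an unknown probability $\eta(s,a,a')\le\epsilon<1/2$, then
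$$f=(1-2\eta)\tanh(\Delta/2).\tag{1}$$
Our main result uses only the following consequence of (1), which holds with $c=(1-2\epsilon)/3$.

**Assumption 2.1 (Signal).** For a known $c\in(0,1]$ and all $(s,a,a')$,
$$f\cdot\operatorname{sign}(\Delta)\ge c\min\{1,|\Delta|\}.$$

We replace each $(a,a',y)$ by $(a',a,-y)$ with probability $1/2$. This preserves the assumption and makes $f$ antisymmetric in the two responses.

**Performance Measure.** Unknown flips can imitate a smaller reward gap, so the scale of $r^*$ is not identifiable. We therefore first learn the ordering. A *comparator* is a real function $h$ of the two feature vectors. It is *$\delta$-accurate* if
$$\mathbb P\big[\,|\Delta|>\delta\ \text{ and }\ h\cdot\Delta\le0\,\big]\le\delta\tag{2}$$
for a fresh prompt and pair. A vector $w$ defines the comparator $w\cdot(\phi(s,a)-\phi(s,a'))$. We evaluate a policy by $r^*(\pi)=\mathbb E_{s\sim\rho,a\sim\pi(\cdot|s)}r^*(s,a)$. Throughout, $\delta\in(0,1/2]$.

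## 3 Our Approach: Learning from Ties

We first explain why the usual loss corrections fail. Let $u$ be the implicit reward of the observed winner minus that of the loser. For any assumed flip rate below $1/2$, the losses of DPO, label-smoothed DPO and rDPO all have the form
$$\log(2\cosh(u/2))-Au,\qquad A>0.$$
Take one prompt and three equally likely responses with rewards $1+t,\ 1,\ 0$. Flip only comparisons between the first and third, at rate $\epsilon>0$. The population loss is a symmetric function of the fitted rewards $\hat r_i$, minus a positive multiple of $\sum_i b_i\hat r_i$, where $b_i=\sum_j f(a_i,a_j)$.

As $t\downarrow0$, we have $b_1-b_2\to-2\epsilon\tanh(1/2)<0$. For small $t$, swapping $\hat r_1$ and $\hat r_2$ therefore reduces the loss whenever $\hat r_1>\hat r_2$. No tabular minimizer puts the best response strictly first. This is an instance of the link between BTL fitting and Borda scores (Siththaranjan et al., 2024).

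### 3.1 A Perceptron on Predicted Ties

Fix a prompt and consider the following *sorting problem*. There is a set $V$ of $N$ items with known features $x_v$ and hidden rewards $z_v=\theta^*\cdot x_v$. An oracle returns independent triples $(u,v,y)$. Here $u,v$ are independent and uniform on $V$, and $f(u,v)=\mathbb E[y|u,v]$ is antisymmetric and satisfies Assumption 2.1. We will make far fewer than $\sqrt N$ calls, so disjoint pairs can simulate the oracle.

The flip rates can make a wrong model agree with the labels on average. They have little effect on that agreement when the model considers a pair nearly tied, while the label still points toward the better item. Such pairs are always available: two independent items fall in the same one of $q$ quantile groups with probability $1/q$.

Let $S\subseteq V$ have size divisible by $q$, and attach vectors $\xi_v$ of norm at most one to its items. The **tie perceptron** starts from $w_0=0$ and performs the following for $t=0,\dots,q^2-1$.

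1. Sort $S$ by $w_t\cdot\xi_v$ and cut it into $q$ consecutive *cells* of equal size.
2. Call the oracle until $u$ and $v$ lie in a common cell. Set $w_{t+1}=w_t+y(\xi_u-\xi_v)$.

It returns the partition from a uniformly random step.

**Lemma 3.1 (Tie perceptron).** *Suppose $z_u-z_v=\vartheta\cdot(\xi_u-\xi_v)$ on $S$. Draw a uniform cell of the returned partition and independent uniform items $u,v$ from it. Then*
$$\mathbb E\big[f(u,v)(z_u-z_v)\big]\le5\|\vartheta\|/q.$$

The quantity inside the expectation is nonnegative and is large on pairs with a large gap. Thus the true reward is nearly constant on most cells, even if $w_t$ orders the cells wrongly.

### 3.2 From Cells to an Order

Lemma 3.1 resolves rewards only relative to $\|\vartheta\|$. To handle exponentially different reward scales, we apply it to adjacent blocks of a current order, each in its own coordinates.

An *order* is a bijection $\mathrm{rk}:V\to[N]$, with larger ranks considered better. Its score is
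$$\mathrm{Score}(\mathrm{rk})=\frac1{N^2}\sum_{u,v}f(u,v)\operatorname{sign}(\mathrm{rk}(u)-\mathrm{rk}(v))\in[-1,1].$$
A pair is *$\gamma$-inverted* if the reward of its lower-ranked item exceeds that of the other by more than $\gamma$.

Given $\gamma\in(0,1)$, let $m\ge2$ be the least integer satisfying
$$\frac{1+24\log(1+2Bm/\gamma)}m\le\frac\gamma4,\tag{3}$$
and put
$$\tau=\frac\gamma{2m},\quad \zeta=\frac{c\tau}{36},\quad \lambda=\frac{\tau^2}{2B^2},\quad \Lambda=\Big\lceil\frac{(d+1)\log(1+2/\lambda)}\zeta\Big\rceil,\quad \nu=\frac1{8\Lambda},$$
$$J=\Big\lceil\frac{80}{\nu\zeta}\Big\rceil,\quad \alpha=\frac{c\tau}{80J},\quad q=\Big\lceil\frac{500J^2\Lambda}{\alpha^2}\Big\rceil,\quad \Gamma=\frac{4\nu\zeta}{m^2}.$$
Apart from $1/\lambda$, these numbers and their reciprocals are at most $\mathrm{poly}(d,\log(2B),1/c,1/\gamma)$. Note that $\nu\le\zeta/8$. We require $b=N/m$ to be an integer with $b\ge2q/\nu$.

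For $S\subseteq V$, define
$$\tilde x_v=(x_v,1),\qquad \Sigma(S)=\lambda I+\frac1b\sum_{v\in S}\tilde x_v\tilde x_v^\top.$$

**The sorter.** Start with the items ordered by their names. Run $T=\lceil16/(\Gamma\gamma)\rceil$ rounds of the following steps, and return the order held at the start of a uniformly random round.

1. **Cores.** Cut the current order into consecutive blocks $V_1,\dots,V_m$ of size $b$. For each $k$, start from $C_k=V_k$. While some $v\in C_k$ has $\tilde x_v^\top\Sigma(C_k)^{-1}\tilde x_v>\Lambda$, delete one such item.
2. **Cells.** For each $k<m$, set $\xi_v=(\Lambda\,\Sigma(C_k\cup C_{k+1}))^{-1/2}\tilde x_v$. Drop fewer than $q$ items from $C_k\cup C_{k+1}$ to obtain a set $S_k$ of size divisible by $q$. Run the tie perceptron on $S_k$.
3. **Tournament.** For every two cells of $S_k$, call the oracle until $\lceil\alpha^{-2}\log(4q^2)\rceil$ answers compare an item of one with an item of the other. Choose a winner by majority. For $0\le j\le q$, let $A_{k,j}$ be the union of the cells with at least $j$ wins.
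4. **Candidates.** For every $k,j$ and every rank $p$ occupied by $V_k\cup V_{k+1}$, form the order $\mathrm{Lift}(A_{k,j},p)$. Among the items of $V_k\cup V_{k+1}$ with rank at most $p$, it puts members of $A_{k,j}$ above nonmembers and preserves the order within each group. Also run Steps 2–4 once with the same cores, the order reversed and the labels negated, and reverse the resulting candidates back.
5. **Selection.** Estimate the scores of the current order and all candidates from a common batch of $C_0(\Gamma\gamma)^{-2}\log N$ fresh calls, where $C_0$ is a large absolute constant. Keep the order with the largest estimate.

Deleted items remain in the order, and the cores are recomputed in every round.

### 3.3 From Orders to a Reward Model

Set $\gamma=\delta/(6M)$. For each prompt, give the $N=2K$ responses uniformly random names in $[N]$. Reserve the first pair. Run the sorter, answering its calls with the other pairs in sequence and aborting after the budget specified in Appendix A.6.

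Let $\hat x_i$ be the feature difference of the reserved pair of prompt $i$, oriented as higher rank minus lower rank. After an abort, orient it arbitrarily. Solve $M$ linear programs and add their solutions:
$$w^{(i)}\in\arg\max\big\{w\cdot\hat x_i:\ \|w\|_\infty\le B,\ \ w\cdot\hat x_j\ge-\gamma\ \text{ for all }j\big\},\qquad \hat w=\sum_{i=1}^Mw^{(i)}.\tag{4}$$

## 4 Theoretical Analysis

We bound the ranking error, convert it into a policy guarantee, and then study the role of $K$. All proofs are in the appendix.

### 4.1 Ranking Error

**Theorem 4.1 (Main result).** *There are*
$$M=O\Big(\frac d\delta\log\frac1\delta\Big)\qquad\text{and}\qquad K=\mathrm{poly}\Big(d,\log(2B),\frac1c,\frac1\delta\Big)$$
*such that, for every prompt distribution, SFT policy and label distribution satisfying Assumption 2.1, the vector $\hat w$ in (4) is $\delta$-accurate with probability at least $1-\delta$. The running time is polynomial in $M$, $K$ and the bit length of the features.*

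The main step is the following guarantee for one prompt.

**Proposition 4.2 (Sorting).** *The sorter makes $\mathrm{poly}(d,\log(2B),1/c,1/\gamma)\cdot\log N$ oracle calls in expectation. An independent uniform pair is $\gamma$-inverted in its output with probability at most $\gamma$.*

To analyze a round, let $\mathrm{hi}_k$ and $\mathrm{lo}_k$ be the $\lceil\nu b\rceil$-th largest and smallest rewards in $C_k$. Let $\mathrm{med}_k$ be a median reward in $C_k$, and put $D_k=\mathrm{hi}_k-\mathrm{lo}_k$. Call the order *settled* if, for every $k<m$,
$$\max\{\mathrm{hi}_k-\mathrm{med}_{k+1},\ \mathrm{med}_k-\mathrm{lo}_{k+1}\}\le\frac{D_k+D_{k+1}}8+\tau.\tag{5}$$
This asks only that adjacent blocks be roughly ordered at their own scale. Nevertheless, it controls the whole order.

**Lemma 4.3 (Settled orders are accurate).** *In a settled order, a uniform pair is $\gamma$-inverted with probability at most $\gamma/2$.*

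**Lemma 4.4 (Other orders can be improved).** *If the current order is not settled, then with probability at least $1/2$ some candidate has a score larger by at least $\Gamma$.*

**Effect of Noisy Preferences.** Under (1), the noise enters Theorem 4.1 only through a polynomial in $1/(1-2\epsilon)$. There is no error floor, and the algorithm never estimates $\eta$.

**Effect of the Reward Range.** The estimation bound for rDPO contains an inverse curvature that is exponential in the reward range. Here $B$ enters through two logarithms. One bounds the number of deleted items, and the other bounds the number of reward scales.

### 4.2 Performance of the Learned Policy

Given a comparator $h$, define the best-of-$n$ policy $\hat\pi$ as follows. Draw $n$ responses from $\pi_{\rm sft}$ and keep the first as the incumbent. Each later response replaces the incumbent if $h$ is positive on the pair (new response, incumbent). Return the final incumbent. For a linear comparator, this selects a response maximizing $\hat w\cdot\phi$.

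**Theorem 4.5 (Sub-optimality gap).** *Let $h$ be $\delta$-accurate and $|r^*|\le r_{\max}$. Then $\mathrm{KL}(\hat\pi(\cdot|s)\,\|\,\pi_{\rm sft}(\cdot|s))\le\log n$ for every $s$. Moreover, for every policy $\pi\le C\pi_{\rm sft}$,*
$$r^*(\pi)-r^*(\hat\pi)\le n\delta+r_{\max}\big(n^2\delta+2e^{-n/C}\big).$$

For $g\in(0,1)$, take $n=\lceil C\log(4/g)\rceil$ and $\delta=g/(2n^2)$. Theorem 4.1 then gives a gap of at most $g(1+r_{\max})$ in time $\mathrm{poly}(d,\log(2B),1/c,C,1/g)$. This applies in particular to the KL-regularized optimum $\pi^*\propto\pi_{\rm sft}e^{r^*/\beta}$, with $C$ its maximum density ratio.

### 4.3 Few Comparisons per Prompt

When $K=1$, the feature differences can have an essentially arbitrary symmetric distribution. Under (1), arbitrarily small error is still attainable in quasi-polynomial time.

**Theorem 4.6 (One pair per prompt).** *Suppose Assumption 2.1 holds and $|f|\le|\Delta|$, as is the case under (1). Put $\kappa=2B/c$. With $K=1$, a $\delta$-accurate comparator can be found with probability at least $1-\delta$ from*
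$$M=\exp\big(O(\sqrt\kappa\,\log^2(\kappa/\delta))\big)$$
*prompts, using $d\cdot\mathrm{poly}(M)$ arithmetic operations.*

For the lower bound we use the statistical query (SQ) model of Kearns (1998). A query is a $[-1,1]$-valued function of the entire record of one prompt, consisting of its $2K$ feature vectors and $K$ labels. The answer is its expectation, up to a given tolerance.

**Theorem 4.7 (Lower bound).** *For every $\epsilon\in(0,1/2)$ there is $a>0$ such that the following holds for all sufficiently small $\delta$ and all $K\le1/\delta$. Consider an SQ algorithm making at most $\exp(a\log^2(1/\delta))$ queries of tolerance at least $\exp(-a\log^2(1/\delta))$. On some instance of (1) with $B=1$ and $d\le\delta^{-2}$, and for some valid oracle, its output fails to be $\delta$-accurate with probability at least $1/2$. This holds even if the feature distribution is known.*

**How Many Pairs Are Needed.** Polynomial SQ complexity requires more than $1/\delta$ pairs per prompt. By Theorem 4.1, polynomially many pairs per prompt suffice for polynomial time.

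**Coverage Does Not Remove the Barrier.** The hard instances have feature covariance at least $I/(4d)$ and two equally likely responses per prompt. On them, a feature-based policy within $\delta^2$ of the largest expected reward gives a $\delta$-accurate comparator by preferring its more likely response. Indeed, each prompt on which this choice is wrong costs at least $\delta/2$. The lower bound therefore also applies to policy learning.

## 5 Generalizations and Extensions

**Ranking under Massart Noise.** The logarithmic dependence on $B$ allows deterministic preferences without a margin.

**Corollary 5.1.** *Let $X,X'$ be independent draws from any distribution on $\{-2^L,\dots,2^L\}^d$. For an unknown $\theta\in\mathbb R^d$, label the pair by $\operatorname{sign}(\theta\cdot(X-X'))$, using a fair coin for ties, and flip the label with probability $\eta(X,X')\le\epsilon<1/2$. From independent labeled pairs, one can find, with probability at least $1-\delta$, a linear ranking whose prediction error exceeds the Bayes error by at most $\delta$. The time and sample size are $\mathrm{poly}(d,L,1/\delta,1/(1-2\epsilon))$.*

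**Other Preference Models.** Assumption 2.1 is one-sided and is preserved by mixtures. It covers the probit model, annotators with different links, and inverse temperatures that vary arbitrarily above a positive constant. It also allows any comparison to be answered more reliably than the model predicts.

**Comparisons across Prompts.** Suppose annotators compare two independently drawn prompt–response pairs, and Assumption 2.1 holds for these comparisons. All items then belong to one pool. Theorem 4.1 gives a ranking that is $\delta$-accurate for such pairs, without any prompt being repeated.

**Conclusion.** For linear rewards, unknown instance-dependent flips can be overcome in polynomial time under every feature distribution, given enough independent pairs per prompt. With few pairs per prompt and fixed $B$ and $\epsilon$, our algorithm and SQ lower bound meet at quasi-polynomial complexity. The polynomial in Theorem 4.1 has large degree, and we make no claim of practical efficiency. Reducing that degree and treating nonlinear rewards remain open.

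# Appendix

## A Missing Details

### A.1 Proof of Lemma 3.1

The values $w_t\cdot\xi_v$ lie in an interval of length $2\|w_t\|$. The cells are consecutive, so their widths in this coordinate sum to at most $2\|w_t\|$. The accepted pair comes from a uniform cell. Hence
$$\mathbb E\|w_{t+1}\|^2\le\mathbb E\|w_t\|^2+\frac4q\,\mathbb E\|w_t\|+4.$$
Induction gives $\mathbb E\|w_t\|^2\le25t$ for $t\le q^2$. Indeed, this bound implies $\mathbb E\|w_t\|\le5q$, so the next increment is at most $24$. If $(u_t,v_t)$ is the pair accepted at step $t$, then
$$\sum_{t<q^2}\mathbb E\big[f(u_t,v_t)(z_{u_t}-z_{v_t})\big]=\mathbb E[\vartheta\cdot w_{q^2}]\le5q\|\vartheta\|.$$
Divide by $q^2$. ∎

### A.2 Size of the Cores

Deleting $v$ multiplies $\det\Sigma(C_k)$ by
$$1-\tilde x_v^\top\Sigma(C_k)^{-1}\tilde x_v/b\le e^{-\Lambda/b}.$$
Throughout the deletions, $\lambda I\preceq\Sigma(C_k)\preceq(\lambda+2)I$. Therefore
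$$|V_k\setminus C_k|\le\frac b\Lambda(d+1)\log(1+2/\lambda)\le\zeta b.\tag{6}$$
It follows that $\mathrm{lo}_k\le\mathrm{med}_k\le\mathrm{hi}_k$. Also, $\Sigma(C_k\cup C_{k+1})$ dominates both $\Sigma(C_k)$ and $\Sigma(C_{k+1})$. Thus the vectors in Step 2 satisfy $\|\xi_v\|\le1$ on $C_k\cup C_{k+1}$.

### A.3 Proof of Lemma 4.3

For $i<j$, put $D_{ij}=\sum_{i<k<j}D_k$. Add the two inequalities contained in (5), and sum over $k=i,\dots,j-1$. This gives
$$D_{ij}+(\mathrm{hi}_i-\mathrm{lo}_j)+(\mathrm{med}_i-\mathrm{med}_j)\le\frac{D_{ij}}2+\frac{D_i+D_j}4+2m\tau.$$
We have $\mathrm{med}_i-\mathrm{med}_j\ge\mathrm{hi}_i-\mathrm{lo}_j-D_i-D_j$ and $2m\tau=\gamma$. Consequently,
$$2(\mathrm{hi}_i-\mathrm{lo}_j)\le\frac54(D_i+D_j)-\frac{D_{ij}}2+\gamma.\tag{7}$$
Call $(i,j)$ *regular* if $\max\{D_i,D_j\}\le(D_{ij}+\gamma)/5$. For a regular pair, (7) yields $\mathrm{hi}_i-\mathrm{lo}_j\le3\gamma/4$.

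Fix $i$ and let $j$ increase. The quantity $D_{ij}+\gamma$ is nondecreasing and stays in $[\gamma,\gamma+2Bm]$. It grows by a factor greater than $6/5$ whenever $D_j>(D_{ij}+\gamma)/5$. This can happen for at most $L_0=6\log(1+2Bm/\gamma)$ values of $j$. The same argument applies with $j$ fixed and $i$ decreasing. Hence at most $2mL_0$ pairs of blocks are irregular.

A $\gamma$-inverted pair of items must therefore satisfy one of the following:

- Both items lie in one block. This has probability $1/m$.
- Their blocks form an irregular pair. This has probability at most $4L_0/m$.
- One item is outside its core or has reward outside its block's interval $[\mathrm{lo}_k,\mathrm{hi}_k]$. By (6), this has probability at most $2(\zeta+2\nu)\le\gamma/4$.

By (3), the total is at most $\gamma/2$. ∎

### A.4 Proof of Lemma 4.4

Reversing the order and negating $\theta^*$ and the labels preserves Assumption 2.1 and the score. It exchanges the two conditions in (5). Since Step 4 includes the reversed run, we may assume that, for some $k$,
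$$G:=\mathrm{hi}_k-\mathrm{med}_{k+1}>\frac{D_k+D_{k+1}}8+\tau.$$
Write $\mu=\mathrm{med}_{k+1}$, $W=V_k\cup V_{k+1}$, $U=C_k\cup C_{k+1}$ and $S=S_k$. From (6) and $q\le\nu b/2$ we obtain:

- (a) At least $\nu b/2$ items of $S\cap V_k$ have reward at least $\mu+G$.
- (b) At least $b/3$ items of $S\cap V_{k+1}$ have reward at most $\mu$.
- (c) $|W\setminus S|\le3\zeta b$.

**Step 1: the parameter has norm comparable to $G$.** Let $\vartheta=(\Lambda\Sigma(U))^{1/2}(\theta^*,-\mu)$, so that $\vartheta\cdot\xi_v=z_v-\mu$. Since $|\mu|\le B$,
$$\|\vartheta\|^2\le\Lambda\Big(\tau^2+\frac1b\sum_{v\in U}(z_v-\mu)^2\Big).$$
An item whose reward lies in its block's interval $[\mathrm{lo},\mathrm{hi}]$ has $|z_v-\mu|\le8G$. There are fewer than $4\nu b$ other items in $U$, and each has $|z_v-\mu|\le\|\vartheta\|$. Thus
$$\|\vartheta\|^2\le129\Lambda G^2+4\nu\Lambda\|\vartheta\|^2.$$
As $4\nu\Lambda=1/2$, this gives $\|\vartheta\|\le17\sqrt\Lambda\,G$.

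**Step 2: most cells have nearly constant reward.** Set $g=G/(10J)$. Since $G>\tau$, Assumption 2.1 gives
$$z_u-z_v>g\quad\Longrightarrow\quad f(u,v)\ge\frac{c\tau}{10J}=8\alpha.\tag{8}$$
Call a cell *tight* if at most an $\alpha$ fraction of its ordered pairs have $|z_u-z_v|>g$. By Lemma 3.1, (8) and Markov's inequality, the expected fraction of cells that are not tight is at most
$$\frac{5\|\vartheta\|}{q\cdot8\alpha g\cdot\alpha}\le\frac{107J\sqrt\Lambda}{\alpha^2q}\le\frac1{4J}.$$
With probability at least $3/4$, there are at most $q/J$ such cells. By averaging, every tight cell has a *center*: a value within $g$ of the rewards of at least a $1-\alpha$ fraction of its items.

**Step 3: the tournament approximates an upper level set.** Divide $[\mu+G/2,\mu+G)$ into $J$ intervals of length $5g$. One of them contains the rewards of at most $|S|/J$ items of $S$. Write it as $[t-3g,t+2g)$, and let
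$$H=\{v\in S:z_v\ge t\}.$$
Call a tight cell *upper* if its center is at least $t+g$, and *lower* if its center is less than $t-2g$. Call every other cell *exceptional*. A tight exceptional cell has at least half of its rewards in $[t-3g,t+2g)$, so there are at most $2q/J$ of these. On the event from Step 2, the number $n_X$ of exceptional cells is at most $3q/J$.

By (8), the mean label between an upper cell and a lower cell is at least $(1-2\alpha)8\alpha-2\alpha\ge4\alpha$. By Hoeffding's inequality and a union bound, every upper cell beats every lower cell with probability at least $3/4$. Assume both events, which hold together with probability at least $1/2$.

Let $n_L$ be the number of lower cells and take $A=A_{k,n_L}$. It contains all upper cells. A lower cell contained in $A$ wins at least $n_L-n_X$ of its $n_L-1$ matches against lower cells, so it loses at most $n_X-1$ of them. If $A$ contains $j\ge1$ lower cells, counting their mutual matches gives $\binom j2\le j(n_X-1)$. Hence $j\le2n_X$, and
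$$|A\,\triangle\,H|\le\Big(\frac{3n_X}q+\alpha\Big)|S|\le\frac{20b}J.\tag{9}$$

**Step 4: some lift improves the score.** For $A'\subseteq W$, the move $\mathrm{Lift}(A',p)$ changes the score by $4F(A',p)/N^2$, where
$$F(A',p)=\sum_{\substack{u\in A',\ v\in W\setminus A'\\ \mathrm{rk}(u)<\mathrm{rk}(v)\le p}}f(u,v).$$
Give each $v\in W$ the weight
$$\omega(v)=\begin{cases}c\tau/2&\text{if }v\in S\text{ and }z_v\le\mu,\\-1&\text{if }v\notin S,\\0&\text{otherwise.}\end{cases}$$
Since $t\ge\mu+\tau/2$, Assumption 2.1 implies $f(u,v)\mathbf 1\{v\notin H\}\ge\omega(v)$ for all $u\in H$ and $v\in W$.

Let $\Psi(p)$ be the total weight of the items of $W$ with rank at most $p$. Choose $p$ to maximize $\Psi$ among the ranks occupied by $W$. By (b) and (c), the value of $\Psi$ at the last such rank exceeds its value at every rank of $V_k$ by at least
$$\frac{c\tau}2\cdot\frac b3-3\zeta b=3\zeta b.$$
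In particular, $p$ is a rank of $V_{k+1}$. Every term in the following sum is nonnegative, and the items in (a) belong to $H$. Therefore
$$F(H,p)\ge\sum_{u\in H:\ \mathrm{rk}(u)\le p}\big(\Psi(p)-\Psi(\mathrm{rk}(u))\big)\ge\frac32\nu\zeta b^2.$$
A pair that occurs in only one of $F(A,p)$ and $F(H,p)$ has an endpoint in $A\,\triangle\,H$. By (9), the two sums differ by at most $40b^2/J\le\nu\zeta b^2/2$. Thus $F(A,p)\ge\nu\zeta b^2$, and the candidate $\mathrm{Lift}(A,p)$ gains at least $4\nu\zeta/m^2=\Gamma$. ∎

### A.5 Proof of Proposition 4.2

Since $|S_k|\ge b$, each oracle call in Steps 2 and 3 is accepted with probability at least $(mq)^{-2}$. Together with the batch size in Step 5, this gives the bound on the expected number of calls.

Step 5 compares at most $5N^2$ orders. By Hoeffding's inequality, for large enough $C_0$, the expected maximum estimation error is at most $\Gamma\gamma/16$. Let $\mathrm{rk}_i$ be the order at the start of round $i$. The current order is always among those compared, so Lemma 4.4 gives
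$$\mathbb E\big[\mathrm{Score}(\mathrm{rk}_{i+1})-\mathrm{Score}(\mathrm{rk}_i)\big]\ge\frac\Gamma2\,\mathbb P[\mathrm{rk}_i\text{ is not settled}]-\frac{\Gamma\gamma}8.$$
The total increase is at most $2$. Summing over rounds,
$$\frac1T\sum_{i=1}^T\mathbb P[\mathrm{rk}_i\text{ is not settled}]\le\frac4{\Gamma T}+\frac\gamma4\le\frac\gamma2.$$
Lemma 4.3 completes the proof. ∎

### A.6 Proof of Theorem 4.1

**Simulating the oracle.** Let the budget $n_0$ be the bound on expected calls from Proposition 4.2, divided by $\gamma$ and rounded up. Choose $N=2K$ to be a multiple of $2m$ such that
$$N\ge\max\{2mq/\nu,\ 2(n_0+1)^2/\gamma\}.$$
A polynomially large choice exists because $n_0$ depends only logarithmically on $N$.

Condition on a prompt and its list of named responses. The responses were i.i.d., so their names, read in the order of the dataset, still form a uniformly random permutation of $[N]$. Given this permutation, the labels are independent with means $f(u,v)$.

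The first $n_0+1$ labeled pairs are therefore within total variation distance $\binom{2n_0+2}2/N\le\gamma$ of independent oracle answers. With independent answers, the sorter exceeds its budget with probability at most $\gamma$. The reserved pair is independent of the run, and is $\gamma$-inverted with probability at most $\gamma$. Hence $\mathbb P[\theta^*\cdot\hat x_i<-\gamma]\le3\gamma$. With probability at least $1-3M\gamma=1-\delta/2$,
$$\theta^*\cdot\hat x_i\ge-\gamma\qquad\text{for all }i.\tag{10}$$

**Solving the linear programs.** On (10), $\theta^*$ is feasible in (4). Thus
$$\hat w\cdot\hat x_i\ge\theta^*\cdot\hat x_i-(M-1)\gamma.$$
If $|\theta^*\cdot\hat x_i|>\delta$, then (10) forces $\theta^*\cdot\hat x_i>\delta$, and so $\hat w\cdot\hat x_i>0$.

**Generalization.** Define
$$\mathcal B_w=\{x:\ |\theta^*\cdot x|>\delta,\ (w\cdot x)(\theta^*\cdot x)\le0\}.$$
These sets are symmetric under $x\mapsto-x$. On (10), $\mathcal B_{\hat w}$ therefore contains none of the original feature differences of the reserved pairs. Those differences are i.i.d. from the distribution in (2).

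After restriction to a fixed set and the fixed map $x\mapsto\operatorname{sign}(\theta^*\cdot x)x$, the sets $\mathcal B_w$ are homogeneous halfspaces. Their VC dimension is thus at most $d$. For a class of VC dimension at most $d$, a sample of size $O((d/\delta)\log(1/\delta))$ meets every member of probability greater than $\delta$, with probability at least $1-\delta/2$ (Blumer et al., 1989). This proves that $\hat w$ is $\delta$-accurate with probability at least $1-\delta$.

**Running time.** The vectors $w_t$ are integer combinations of the $\xi_v$, so the sorter needs only the inner products $\xi_u\cdot\xi_v=\tilde x_u^\top(\Lambda\Sigma(U))^{-1}\tilde x_v$. Taking $B,c,\delta$ rational, these have polynomial bit length. The remaining work consists of polynomially many matrix inversions, sorts, counts and linear programs. ∎

### A.7 Proof of Theorem 4.5

The output is one of $n$ draws from $\pi_{\rm sft}$. Hence $\hat\pi\le n\pi_{\rm sft}$, which gives the KL bound.

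With probability at least $1-\binom n2\delta$, the event in (2) occurs for none of the pairs $(a_j,a_i)$ with $j>i$. Each comparison then retains a response within $\delta$ of the better of the two. Consequently,
$$r^*(\hat\pi)\ge\mathbb E\max_i r^*(s,a_i)-n\delta-r_{\max}n^2\delta.$$
For the analysis, accept each draw $a_i$ with probability $\pi(a_i|s)/(C\pi_{\rm sft}(a_i|s))$. The probability that none is accepted is $(1-1/C)^n\le e^{-n/C}$ for every $s$. Otherwise, the first accepted draw has law $\pi(\cdot|s)$. Thus $\mathbb E\max_i r^*(s,a_i)\ge r^*(\pi)-2r_{\max}e^{-n/C}$. ∎

### A.8 Proof of Theorem 4.6

Notation introduced here and in Appendix A.9 is local to each proof. Let $x$ be the feature difference, $z=\theta^*\cdot x$ and $f=\mathbb E[y|x]$. Since $|z|\le2B$, the assumptions give $f/z\in[1/\kappa,1]$ when $z\ne0$, and $f=0$ otherwise. Note that $\kappa\ge2$.

**Polynomials that detect a wrong sign.** For each $v\in[-1,1]$, we construct a polynomial $P_v$ satisfying
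$$(f-v)P_v(z)\ge\frac\delta{2\kappa}\Big(\mathbf 1\{vz\le0,\ |z|>\delta\}-\frac\delta4\Big).\tag{11}$$
Put $v_0=\delta^2/(2\kappa)$. If $|v|\le v_0$, take $P_v(z)=z/\delta$. The left side of (11) is then at least $(z^2/\kappa-v_0|z|)/\delta$. This is always at least $-\delta^3/(16\kappa)$, and is at least $\delta/(2\kappa)$ when $|z|>\delta$.

If $v>v_0$, take
$$P_v(z)=T_k\Big(\frac{2z/v-\kappa-1}{\kappa-1}\Big)\Big/\,T_k\Big(\frac{\kappa+1}{\kappa-1}\Big),$$
where $T_k$ is the Chebyshev polynomial of odd degree $k$. The denominator is at least $\frac12e^{2k/\sqrt\kappa}$. Choose $k=O(\sqrt\kappa\log(\kappa/\delta))$ so that it is at least $16\kappa/\delta^2$. Then (11) follows from three observations:

- On $[v,\kappa v]$, we have $|(f-v)P_v(z)|\le\delta^2/(8\kappa)$.
- Outside this interval, $f-v$ and $P_v(z)$ have the same sign.
- If $z<-\delta$, then $P_v(z)\le-1$ and $f-v\le-\delta/\kappa$.

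For $v<-v_0$, use $P_v(z)=-P_{-v}(-z)$.

Let $\Phi(x)=(k+1)^{-1/2}\big((x/2)^{\otimes j}\big)_{j=0}^k$, so that $\|\Phi(x)\|\le1$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Expanding in powers of $\theta^*\cdot x$ gives $P_v(\theta^*\cdot x)=\langle W_v,\Phi(x)\rangle$ with
$$\|W_v\|\le R:=\sqrt{k+1}\,(21B/v_0)^k=\exp\big(O(\sqrt\kappa\log^2(\kappa/\delta))\big).$$

**A multicalibrated predictor is accurate.** Set $\alpha=1/\lceil16\kappa R/\delta^2\rceil$. For a predictor $p(x)\in[-1,1]$, let $\bar p(x)$ be its value rounded to a multiple of $\alpha$. Define
$$g_v=\mathbb E\big[(y-p(x))\Phi(x)\mathbf 1\{\bar p(x)=v\}\big].$$
If $\|g_v\|\le\alpha^2$ for all $2/\alpha+1$ grid values $v$, then
$$\mathbb E\big[(f-\bar p)P_{\bar p}(z)\big]\le R\big(\alpha+(2/\alpha+1)\alpha^2\big)\le4R\alpha\le\frac{\delta^2}{4\kappa}.$$
By (11), the comparator $\bar p$ is $\delta$-accurate.

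**Finding the predictor.** Start from $p=0$. Estimate all $g_v$ to within $\alpha^2/4$ by averages $\hat g_v$ over fresh examples. Stop if every $\|\hat g_v\|\le3\alpha^2/4$. Otherwise, choose a violating $v$, add $\mathbf 1\{\bar p(x)=v\}\langle\hat g_v,\Phi(x)\rangle$ to $p$, clip to $[-1,1]$, and repeat.

An update reduces $\mathbb E(y-p)^2$ by at least
$$2\langle\hat g_v,g_v\rangle-\|\hat g_v\|^2=\|g_v\|^2-\|\hat g_v-g_v\|^2\ge3\alpha^4/16.$$
There are therefore at most $6/\alpha^4$ updates. The averaged vectors have norm at most $2$. By Chebyshev's inequality and a union bound, $\mathrm{poly}(1/\alpha)$ examples make all estimates accurate with probability at least $1-\delta$. Every computation uses only inner products $\langle\Phi(x),\Phi(x')\rangle$, each costing $O(d+k)$ operations. ∎

### A.9 Proof of Theorem 4.7

Throughout, $\delta$ is sufficiently small in terms of $\epsilon$.

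**The rewards.** Let $k=\lfloor\log_2(1/\delta)\rfloor-4$ and $\ell=\lfloor a_1k\rfloor$, where $a_1=a_1(\epsilon)>0$ is fixed below. Choose a prime $q\in[\delta^{-3/2},3\delta^{-3/2}]$ and put $d=kq+1$. Let $\mathcal S$ consist of the graphs, over $k$ fixed points of $\mathbb F_q$, of all polynomials of degree at most $\ell$. These are $q^{\ell+1}$ sets of size $k$ in a universe of size $kq$. Any two share at most $\ell$ elements.

A prompt consists of a uniform $\xi\in\{\pm1\}^{kq}$ and an independent hidden variable, uniform on $[0,1]$. It has two equally likely responses, with features $x=(1,\xi)/\sqrt d$ and $0$. For $S\in\mathcal S$, let $\theta^*=(k-1,\mathbf 1_S)/k$, which has norm at most one. The reward gap is
$$z=\frac{k-1+\sum_{i\in S}\xi_i}{k\sqrt d}.$$
The numerator is odd, so $|z|\ge1/(k\sqrt d)>\delta$. It is negative exactly when $\xi_i=-1$ throughout $S$.

For distinct sets $S$, the signs of the gaps disagree with probability at least $2^{-k}\ge16\delta$. On the ordered pair $(x,0)$, a $\delta$-accurate comparator errs for at most a $4\delta$ fraction of $\xi$. Hence **a comparator is $\delta$-accurate for at most one $S$**.

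**The flip rates.** Put $v=1/(2\sqrt d)$, and write the mean label on $(x,0)$ as $vt$. Let
$$\mathcal T=\Big\{\xi:\Big|\sum_{i\in S}\xi_i\Big|>\epsilon k/4\Big\},\qquad \mu=\mathbb P[\mathcal T]\le2e^{-\epsilon^2k/32}.$$
On $\mathcal T$ use no flips, so that $t=\tanh(z/2)/v\in[-2,2]$. Off $\mathcal T$, we have $\tanh(z/2)/v\in[1-\epsilon/2,1+\epsilon/4]$. There, a flip rate in $[0,\epsilon]$ can produce any of the values
$$t_i=1-\epsilon/2-i\epsilon/\ell,\qquad i=0,\dots,\ell.$$
Let $L_i$ be the Lagrange polynomials for these nodes. For $|t|\le2$,
$$|L_i(t)|\le\frac{(3\ell/\epsilon)^\ell}{i!(\ell-i)!}\le A:=(6e/\epsilon)^\ell.$$
Define $r_i=\big(L_i(t)-\frac1{\ell+1}\big)\mathbf 1_{\mathcal T}$. Then $\sum_i r_i=0$ and $\|r_i\|_2\le2A\sqrt\mu$.

Let $\Pi$ be the orthogonal projection onto multilinear polynomials of degree at most $\ell$ on $\{\pm1\}^S$. This space has dimension $D\le(ek/\ell)^\ell$, and its members satisfy $\|P\|_\infty\le\sqrt D\|P\|_2$. Choose $a_1$ small enough that, for large $k$,
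$$4A\sqrt{D\mu}\le\frac1{\ell+1}.$$
On this space, the map $P\mapsto\Pi(P\mathbf 1_{\mathcal T^c})$ differs from the identity by at most $\sqrt{D\mu}\le1/2$ in operator norm. There are therefore unique polynomials $P_i$ in the space with $\Pi(P_i\mathbf 1_{\mathcal T^c}+r_i)=0$. They satisfy
$$\sum_iP_i=0,\qquad\|P_i\|_\infty\le2\sqrt D\,\|r_i\|_2\le\frac1{\ell+1}.$$
Off $\mathcal T$, use the hidden variable to choose $t=t_i$ with probability $\frac1{\ell+1}+P_i(\xi)$. This defines an instance of (1), in which
$$\mathbb E[L_i(t)|\xi]=\frac1{\ell+1}+P_i\mathbf 1_{\mathcal T^c}+r_i.$$
Set $g_{S,j}(\xi)=\mathbb E[t^j|\xi]-\frac1{\ell+1}\sum_i t_i^j$. Always $|g_{S,j}|\le2^{j+1}$. For $j\le\ell$, we have $t^j=\sum_i t_i^jL_i(t)$. The Fourier expansion of $g_{S,j}$ then involves only subsets of $S$ with more than $\ell$ elements. These Fourier supports are disjoint for distinct $S\in\mathcal S$.

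**Near-orthogonality of the records.** Define a null distribution by choosing $t$ uniformly from the nodes, independently of $\xi$. Take densities with respect to the record distribution in which all labels are fair coins.

For the pairs with distinct responses, orient the labels as comparisons of $x$ against $0$. Let $e_j$ be the $j$-th elementary symmetric polynomial of these labels $y_i$. Expanding $\prod_i(1+vty_i)$ shows that the density of instance $S$, minus the null density, equals
$$\sum_{j\ge1}v^je_j\,g_{S,j}(\xi).$$
The terms are orthogonal. The $j$-th has squared norm at most $4(4Kv^2)^j=4(K/d)^j\le4\delta^{j/2}$. Let $U_S$ be the sum of the terms with $j\le\ell$. The functions $U_S$ are mutually orthogonal and have norm at most one. The sum of the remaining terms has norm at most $3\delta^{(\ell+1)/4}$.

**Answering the queries.** Put $\tau_0=6\delta^{(\ell+1)/4}$. The null expectation of a query $\psi$ is an answer of tolerance $\tau_0$ for instance $S$ unless $|\langle\psi,U_S\rangle|>\tau_0/2$. By Bessel's inequality, this excludes at most $4/\tau_0^2$ sets. Let the oracle return the null expectation whenever it is valid.

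Fix the algorithm's randomness and suppose it makes $Q\le\delta^{-\ell/2}$ queries. For all but $4Q/\tau_0^2$ sets $S$, it sees only null answers and returns the same comparator. It therefore succeeds on at most
$$4Q/\tau_0^2+1\le\delta^{-\ell-1}$$
of the at least $\delta^{-3(\ell+1)/2}$ instances. Averaging over its randomness gives an instance on which its success probability is below $1/2$. Since $\ell=\Theta_\epsilon(\log(1/\delta))$, the theorem follows for sufficiently small $a$. ∎

### A.10 Proof of Corollary 5.1

Consider all integer vectors $x$ with $\|x\|_\infty\le2^{L+1}$. Impose the constraint $\theta'\cdot x\ge1$ when $\theta\cdot x>0$, and $\theta'\cdot x=0$ when $\theta\cdot x=0$. A multiple of $\theta$ satisfies this finite system. By Cramer's rule applied to a minimal face, the system has a solution of norm $2^{\mathrm{poly}(d,L)}$.

This solution induces the same ranking, and all its nonzero gaps are at least one. After rescaling the features into the unit ball and the parameter inversely, Assumption 2.1 holds with $c=1-2\epsilon$ and $\log B=\mathrm{poly}(d,L)$.

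Apply Theorem 4.1 with $\rho$ a point mass, dividing the sample into $M$ groups of $K$ pairs. The probability of a non-tied pair on which the output disagrees with the true ranking is at most $\delta$. The true ranking is Bayes-optimal, and tied pairs contribute no excess error. ∎
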